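\documentclass[oneside,british]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wt}{\widetilde}
\newcommand{\tK}{\widetilde{\mathcal{K}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Identification from the laws of the increments]{Identification of L\'evy-driven moving average processes from the laws of their increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A centred stationary Gaussian process is determined by the one-dimensional laws of its increments. We prove a counterpart for moving averages driven by a square integrable L\'evy process with jumps, where both the kernel and the driving process are unknown. Among unimodal kernels that vanish on a half-line or are symmetric, the increment laws at all lags determine the kernel up to scale, shift and reflection. They then determine the Gaussian variance and the L\'evy measure, except that a symmetric kernel hides the odd part of the L\'evy measure. No smoothness is needed and long memory is allowed. For an asymmetric L\'evy measure, identification also holds among causal kernels with any number of modes that are positive on $(0,\infty)$ and have a regular exponential tail. We deduce a criterion for time reversibility, and confidence bands with finite-sample coverage that shrink on compact classes of unimodal models.
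\end{abstract}

\maketitle

\section{Introduction}

Given a deterministic kernel $\K$ and a two-sided L\'evy process $L$ with L\'evy measure $\nu$, consider the stationary process
\begin{equation}\label{Zt}
Z_t=\int_{-\infty}^{\infty}\K(t-s)\,dL_s,\qquad t\in\R .
\end{equation}
By Rajput and Rosi\'nski \cite{RR}, the integral exists for every $\K\in L^2(\R)$ when $L$ is centred and square integrable.

Standard examples are the Gamma kernels $t^{\beta}e^{-\lambda t}\one_{\{t>0\}}$ from the modelling of turbulence, see Barndorff-Nielsen and Schmiegel \cite{BS}, and the kernel $e^{-\lambda|t|}$ of Schnurr and Woerner \cite{SW}. In turbulence and in finance, data are commonly summarised by the distribution of the increment $Z_{t+\Delta}-Z_t$, one lag $\Delta$ at a time; see e.g.\ \cite{BBS}. For a centred Gaussian process this summary contains the variogram and hence the whole law. For other processes it is much less than the bivariate laws, of which it retains a single projection.

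This paper asks what the increment laws reveal about $\K$ and $L$. Nonparametric inference on $\nu$ has mostly used the marginal law of $Z$ with a known kernel, as in Belomestny, Panov and Woerner \cite{BPW}, Belomestny, Orlova and Panov \cite{BOP}, and Gl\"uck, Roth and Spodarev \cite{GRS}. Belomestny, Ivanova and Orlova \cite{BIO} proposed to use the law of an increment instead. For the kernels $\K_\alpha(t)=(1-\alpha|t|)_+^{1/\alpha}$ they extended the bootstrap confidence bands of Kato and Kurisu \cite{KK} to an auxiliary L\'evy process, which stands in for the high-frequency increments of $Z$. Whether the increment laws of $Z$ itself identify the model was left open.

We show that, in a large class, they identify $\nu$ together with the unknown kernel. Theorem~\ref{thm:uni} lists all pairs of models with the same increment laws when the kernels are unimodal and either vanish on a half-line or are symmetric. This class contains every kernel mentioned above. Apart from the obvious symmetries there is exactly one ambiguity: a symmetric kernel, such as $\K_\alpha$, hides the odd part of $\nu$. Theorems~\ref{thm:pairs} and~\ref{thm:causal} dispense with unimodality for asymmetric $\nu$ and exponentially decaying nonnegative kernels. The first recovers all bivariate laws when $L$ is known. The second recovers both $\K$ and $L$ when the kernel is causal, positive on $(0,\infty)$ and has a regular tail.

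Earlier results on unknown kernels use other information. The uniqueness theorems of Kanter \cite{Kanter} for stable moving averages and of Cheng \cite{Cheng} for linear time series start from the law of the whole process. Lii and Rosenblatt \cite{LR} use higher order spectra, which involve at least three time points. Brockwell, Ferrazzano and Kl\"uppelberg \cite{BFK} use second order properties, and these do not see the phase of the Fourier transform of $\K$. Ljungdahl and Podolskij \cite{LP} pass to multivariate characteristic functions in order to identify parametric stable models. We know of no earlier nonparametric identification of both $\K$ and $\nu$ from one-dimensional increment laws.

Our proofs first remove the unknown $\nu$. They start from the Mellin transform, as in \cite{BPW}, and continue it analytically to exponents at which the kernel can be read off. What remains is a phase retrieval problem: to recover the region under the graph of $\K$ from its covariogram or, in Theorem~\ref{thm:uni}, from the sum of the covariograms of this region and its mirror image. Averkov and Bianchi \cite{AB} proved that the covariogram determines a planar convex body among convex bodies, while uniqueness fails for general non-convex sets \cite{GGZ}. A discrete relative, again with non-unique solutions, is the reconstruction of strings from substring compositions \cite{ADMOP}. Our regions need be neither convex nor bounded, and our arguments do not use these results.

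Section~\ref{sec:setup} describes the model and its symmetries. Section~\ref{sec:main} states the identification theorems and applies them to time reversibility and to confidence bands. The examples in Section~\ref{sec:ex} show what happens without the main assumptions. The proofs are in Section~\ref{sec:proofs}.

\section{Set-up}\label{sec:setup}

A \emph{model} is a triple $\theta=(\K,\sigma,\nu)$ with $\sigma\ge0$,
\[
\K\ge0,\qquad 0<\int\K^2(t)\,dt<\infty,\qquad 0<\int x^2\,\nu(dx)<\infty .
\]
Kernels that agree almost everywhere are identified. The driving process has the characteristic exponent
\[
\psi(u)=-\tfrac12\sigma^2u^2+\int\bigl(e^{\ii ux}-1-\ii ux\bigr)\nu(dx).
\]
Centring $L$ costs nothing, since for an integrable kernel a drift only adds a constant to $Z$. Put $D_\Delta\K(t):=\K(t+\Delta)-\K(t)$. By \cite{RR},
\begin{equation}\label{Phi}
\Phi_\Delta(u):=\mathsf{E}\bigl[e^{\ii u(Z_{t+\Delta}-Z_t)}\bigr]
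=\exp\Bigl(\int\psi\bigl(uD_\Delta\K(s)\bigr)\,ds\Bigr).
\end{equation}
Objects belonging to a second model carry a tilde. We call $\theta$ and $\wt\theta$ \emph{increment equivalent} if $\Phi_\Delta=\wt\Phi_\Delta$ for every $\Delta>0$.

A kernel is \emph{symmetric} if one of its translates is even. The even and odd parts of $\nu$ are $(\nu(dx)\pm\nu(-dx))/2$, and $\nu$ is \emph{symmetric} if its odd part vanishes. Three operations preserve the increment laws.
\begin{enumerate}[label=(T\arabic*)]
\item Replace $(\K,L)$ by $(a\K(\cdot-t_0),L/a)$ with $a>0$ and $t_0\in\R$. The law of $Z$ does not change.
\item Replace $(\K,L)$ by $(\K(-\,\cdot),-L)$. The new process has the law of $(-Z_{-t})_{t\in\R}$.
\item If $\K$ is symmetric, replace $\nu$ by any L\'evy measure with the same even part.
\end{enumerate}
For (T3), note that an even kernel satisfies $D_\Delta\K(-t-\Delta)=-D_\Delta\K(t)$, so that $\psi$ may be replaced by $\re\psi$ in \eqref{Phi}.

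The last remark applies to $\K_\alpha$. In \cite[Lemma 3]{BIO} the two halves of this kernel are given equal contributions to the limiting exponent, whereas the contributions are complex conjugates. Hence, for an asymmetric $\nu$, the auxiliary process studied there carries information that the increment laws of $Z$ do not.

\section{Main results}\label{sec:main}

\subsection{Unimodal kernels}

A kernel is \emph{unimodal} if it is nondecreasing to the left of some point and nonincreasing to the right of it.

\begin{assumption}\label{A1}
The kernel is unimodal, and it either vanishes on a half-line or is symmetric.
\end{assumption}

\paragraph{\textbf{Discussion}}
The kernel may have jumps, flat pieces and a pole at its mode. It need not be integrable, so long memory is covered. Every causal or compactly supported unimodal kernel is allowed.

\begin{thm}[Identification]\label{thm:uni}
Let $\K$ and $\tK$ satisfy Assumption~\ref{A1}.
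\begin{enumerate}[label=(\roman*)]
\item If $|\Phi_\Delta|=|\wt\Phi_\Delta|$ for all $\Delta>0$, then $\tK(t)=a\K(\epsilon t+t_0)$ for some $a>0$, $\epsilon\in\{-1,1\}$ and $t_0\in\R$.
\item The models $\theta$ and $\wt\theta$ are increment equivalent if and only if one is obtained from the other by the operations \textup{(T1)--(T3)}.
\end{enumerate}
In particular, if the models are increment equivalent and $\K$ is not symmetric, then $\wt Z$ has the law of $(Z_t)_{t\in\R}$ or of $(-Z_{-t})_{t\in\R}$.
\end{thm}

The first step of the proof is visible in an explicit formula. If $\K$ is unimodal, $\sigma=0$ and $\int|x|\,\nu(dx)<\infty$, then \eqref{Phi} and Lemma~\ref{lem:level} give
\[
-\int_0^\infty\log|\Phi_\Delta(u)|\,\frac{du}{u^2}
=\pi\int|x|\,\nu(dx)\int_0^\Delta\K^*(v)\,dv ,
\]
where $\K^*$ is the decreasing rearrangement of $\K$. The unknown $\nu$ enters only through a constant. This yields the lengths of the level sets of $\K$, and the harder part is to locate their centres.

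For arbitrary unimodal kernels our proof still identifies $\K^*$, $\sigma$ and the even part of $\nu$, up to scale. We do not know whether the whole theorem extends to asymmetric unimodal kernels that are positive on all of $\R$.

\subsection{Kernels with several modes}

When $\nu$ is not symmetric, positivity and exponential decay can take the place of unimodality. We begin with a known driving process.

\begin{thm}[Increments determine pairs]\label{thm:pairs}
Let $\theta$ and $\wt\theta$ have the same $\sigma$ and the same $\nu$, and let $\nu$ be asymmetric. Assume that $\int e^{\varepsilon|t|}(\K(t)+\tK(t))\,dt<\infty$ for some $\varepsilon>0$. Then the models are increment equivalent if and only if $(Z_0,Z_\Delta)$ and $(\wt Z_0,\wt Z_\Delta)$ have the same law for every $\Delta>0$.
\end{thm}

\begin{assumption}\label{A2}
The kernel vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. For some $\lambda>0$, which may depend on the kernel,
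\[
\lim_{t\to\infty}\K(t+s)/\K(t)=e^{-\lambda s},\qquad s\in\R .
\]
\end{assumption}

\paragraph{\textbf{Discussion}}
The tail condition holds if $\K(t)\sim ct^\beta e^{-\lambda t}$ with $c>0$. On any bounded interval $(0,t_0)$ the kernel is an arbitrary positive square integrable function.

\begin{thm}[Identification without unimodality]\label{thm:causal}
Let $\K$ and $\tK$ satisfy Assumption~\ref{A2}, and let $\nu$ be asymmetric. If $\theta$ and $\wt\theta$ are increment equivalent, then $\tK=a\K$ and $\wt L$ has the law of $L/a$ for some $a>0$. In particular, $Z$ and $\wt Z$ have the same law.
\end{thm}

A stationary process is \emph{time reversible} if $(Z_{-t})$ has the law of $(Z_t)$; see Weiss \cite{Weiss} for linear time series. Symmetry of all increments is necessary for this, and it is the property tested by Chen, Chou and Kuan \cite{CCK}. The next result gives a converse.

\begin{cor}[Time reversibility]\label{cor:rev}
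Let $\nu$ be asymmetric, and let $Z_\Delta-Z_0$ have a symmetric law for every $\Delta>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\K$ is unimodal, then $\K$ is symmetric and $Z$ is time reversible.
\item If $\int e^{\varepsilon|t|}\K(t)\,dt<\infty$ for some $\varepsilon>0$, then every pair $(Z_0,Z_\Delta)$ is exchangeable.
\end{enumerate}
\end{cor}

\subsection{Construction of confidence bands}

Suppose that we observe $Z_\delta,Z_{2\delta},\ldots,Z_{2n\delta}$, and put $T:=n\delta$. Round a lag $\Delta$ down to $\Delta_n:=\delta\min\{\lfloor\Delta/\delta\rfloor,n\}$ and define
\[
\widehat\Phi_n(\Delta,u):=\frac1n\sum_{j=1}^n e^{\ii u(Z_{j\delta+\Delta_n}-Z_{j\delta})} .
\]
The fit of a model $\theta$ is measured by
\[
S_n(\theta):=\int_0^\infty\!\!\int_\R\bigl|\widehat\Phi_n(\Delta,u)-\Phi^\theta_{\Delta_n}(u)\bigr|^2\,
\frac{e^{-\Delta-u^2/2}}{\sqrt{2\pi}}\,du\,d\Delta .
\]
For $\tau\in(0,1)$, let $c_n(\theta)$ be the $(1-\tau)$-quantile of $S_n(\theta)$ when the data are generated from $\theta$. This is the parametric bootstrap critical value. Given a class $\Theta$ of models and a target $\Lambda:\Theta\to\ell^\infty(I)$, we invert these tests:
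\[
\widehat\Theta_n:=\{\theta\in\Theta:S_n(\theta)\le c_n(\theta)\},\qquad
\widehat{\mathcal B}_n(x):=\Bigl[\,\inf_{\theta\in\widehat\Theta_n}\Lambda_\theta(x),\ \sup_{\theta\in\widehat\Theta_n}\Lambda_\theta(x)\Bigr].
\]
If $\widehat\Theta_n$ is empty, the band is empty and has width zero.

\begin{assumption}\label{A3}
The models in $\Theta$ satisfy Assumption~\ref{A1} and have L\'evy densities; write $\rho(x):=x^2\nu(x)$. There is a metric in which $\Theta$ is compact and the maps
\[
\theta\mapsto(\K,\sigma,\rho)\in L^2\times\R\times L^1,\qquad \theta\mapsto\Lambda_\theta\in\ell^\infty(I)
\]
are continuous. Elements of $\Theta$ that are related by \textup{(T1)--(T3)} have the same target.
\end{assumption}

\paragraph{\textbf{Discussion}}
For example, take the unimodal kernels of norm one that vanish on $(-\infty,0]$, are equicontinuous on compact subsets of $(0,\infty)$, and lie there between two fixed positive continuous functions in $L^2$. Let $\sigma$ be bounded, and let $\rho$ be uniformly Lipschitz and lie between two fixed nonzero nonnegative integrable functions. The closure of such a class is compact, and the target may consist of both $\K$ and $\rho$ on compact subsets of $(0,\infty)$ and $\R$, respectively. For the kernel $\K_\alpha$ the appropriate target is $\rho(x)+\rho(-x)$.

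\begin{thm}[Validity and consistency of the bands]\label{thm:band}
Under Assumption~\ref{A3}, for all $n$, $\delta$ and $\theta\in\Theta$,
\[
\mathrm P_\theta\bigl\{\Lambda_\theta(x)\in\widehat{\mathcal B}_n(x)\ \ \forall\,x\in I\bigr\}\ge1-\tau .
\]
If $\delta\to0$ and $T\to\infty$, then the supremum width of $\widehat{\mathcal B}_n$ is bounded by a deterministic sequence that tends to zero. Both assertions remain true if $c_n(\theta)$ is replaced by $4\,\mathsf{Var}_\theta(Z_0)/(\tau T)$.
\end{thm}

The theorem concerns observations of $Z$ itself, with an unknown kernel and without mixing conditions. It gives no rate for the width, and we do not address the computation of $\widehat\Theta_n$.

\section{Examples}\label{sec:ex}

\textbf{Jumps are needed.}
The Fourier transforms of $te^{-t}\one_{\{t>0\}}$ and $e^{-|t|}/2$ both have modulus $(1+\xi^2)^{-1}$. These kernels satisfy Assumption~\ref{A1}, and for $\nu=0$ they give the same Gaussian law.

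\textbf{The moment condition cannot simply be omitted.}
For the Cauchy process, $\Phi_\Delta(u)=\exp(-|u|\,\|D_\Delta\K\|_1)$. By Lemma~\ref{lem:level}, the kernels $e^{-t}\one_{\{t>0\}}$ and $e^{-2|t|}$ then give the same increment laws.

\textbf{Small lags do not suffice.}
Let $\K=\one_{(0,5)}+\one_{(a,a+1)}$ with $a\in[1,2]$. For $\Delta\le1$, the function $D_\Delta\K$ takes each of the values $\pm1$ on a set of measure $2\Delta$ and vanishes elsewhere. So $\Phi_\Delta$ does not depend on $a$. After a dilation, the same holds for any bounded range of lags.

\textbf{Some restriction on the shape is needed.}
This example uses the classical construction of homometric sets \cite{RS}. Let $\beta$ be an asymmetric smooth function, positive on $(0,1)$ and zero elsewhere, and put
\[
\K=\beta+\beta(\cdot-2)+\beta(\cdot-6),\qquad \tK=\beta+\beta(\cdot-4)+\beta(\cdot-6).
\]
These kernels are not related by scale, shift and reflection. The sets $\{0,2,6\}$ and $\{0,4,6\}$ have the same differences, so $1-e^{\ii u\K}$ and $1-e^{\ii u\tK}$ have the same integral and the same autocorrelation. By \eqref{cross} below, $D_\Delta\K$ and $D_\Delta\tK$ have the same distribution. The increment laws therefore agree for every driving process.

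\section{Proofs}\label{sec:proofs}

We write $|E|$ for Lebesgue measure. Two functions are \emph{equimeasurable} if they map Lebesgue measure to the same measure away from the origin. With the convention $0^z=0$, define on the line $\ell:=\{\re z=2\}$
\begin{align*}
m_+(z)&:=\int|x|^z\,\nu(dx), & M_+(\Delta,z)&:=\int|D_\Delta\K|^z\,dt,\\
m_-(z)&:=\int\sgn(x)|x|^z\,\nu(dx), & M_-(\Delta,z)&:=\int\sgn(D_\Delta\K)|D_\Delta\K|^z\,dt,
\end{align*}
and $N(z):=\int\K^z\,dt$. In logarithmic coordinates these are Fourier transforms of finite signed measures. Hence they are continuous, and $m_+$ and $m_-$ determine the even and the odd part of $\nu$, respectively. In the same way $M_\pm(\Delta,\cdot)$ determine the even and odd parts of the distribution of $D_\Delta\K$.

Let $\mathcal A$ be the algebra of functions that are continuous on the strip $1\le\re z\le2$ and holomorphic in its interior. By the reflection principle, an element of $\mathcal A$ that vanishes on a segment of $\ell$ is identically zero. A nonzero element is therefore nonzero on a dense subset of $\ell$. If $D_\Delta\K\in L^1$, then $M_\pm(\Delta,\cdot)\in\mathcal A$, and if $\K\in L^1$, then $N\in\mathcal A$.

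\begin{lem}\label{lem:mellin}
Let $D_\Delta\K$ and $D_\Delta\tK$ be integrable for all $\Delta>0$. If $|\Phi_\Delta|=|\wt\Phi_\Delta|$ for all $\Delta>0$, then for $z\in\ell$
\begin{equation}\label{sigN}
\sigma^2M_+(\Delta,2)=\wt\sigma^2\wt M_+(\Delta,2),\qquad m_+(z)N(z)=\wt m_+(z)\wt N(z),
\end{equation}
and the identities
\begin{align}
m_\pm(z)M_\pm(\Delta,z)&=\wt m_\pm(z)\wt M_\pm(\Delta,z), && z\in\ell,\label{mM}\\
M_\pm(\Delta,z)\wt M_\pm(\Delta',z)&=\wt M_\pm(\Delta,z)M_\pm(\Delta',z), && 1\le\re z\le2,\label{MM}
\end{align}
hold with the plus sign for all $\Delta,\Delta'>0$. If the models are increment equivalent, then \eqref{mM} also holds with the minus sign. If in addition $\nu$ is asymmetric, so does \eqref{MM}.
\end{lem}

\begin{proof}
By \eqref{Phi}, the increment is infinitely divisible with Gaussian variance $\sigma^2M_+(\Delta,2)$. Its L\'evy measure $\Pi_\Delta$ is the image of $\nu(dx)\,dt$ under $(x,t)\mapsto xD_\Delta\K(t)$, restricted to $\R\setminus\{0\}$. The L\'evy--Khintchine representation is unique \cite[Theorem 8.1]{Sato}. So $\Phi_\Delta$ determines $\Pi_\Delta$, while $|\Phi_\Delta|^2$ determines the Gaussian variance and the even part of $\Pi_\Delta$. Integrating $|x|^z$ and $\sgn(x)|x|^z$ against $\Pi_\Delta$ gives \eqref{mM}.

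For $z\in\ell$ we have $\bigl||a|^z-|b|^z\bigr|\le|z|(|a|+|b|)|a-b|$. Thus $g\mapsto\int|g|^z$ is Lipschitz on bounded subsets of $L^2$. Approximating $\K$ by compactly supported functions, we find $M_+(\Delta,z)\to2N(z)$ as $\Delta\to\infty$. This completes the proof of \eqref{sigN}.

Finally, $m_+$ has no zeros on some segment of $\ell$, and the same is true of $m_-$ if $\nu$ is asymmetric. On that segment \eqref{mM} implies \eqref{MM}. Both sides of \eqref{MM} belong to $\mathcal A$, so they agree on the strip.
\end{proof}

We turn to unimodal kernels. For $0<y<\|\K\|_\infty$, the level set $\{\K>y\}$ is, up to a null set, a bounded interval $I_y=(l(y),r(y))$. The functions $-l$ and $r$ are nonincreasing and right-continuous. Put
\[
w:=r-l,\qquad c:=(r+l)/2,
\]
and set $I_y=\emptyset$, $w(y)=0$ for $y\ge\|\K\|_\infty$. Since $w(y)\le\|\K\|_2^2/y^2$, we have $\K^*(v)=|\{w>v\}|\le\|\K\|_2\,v^{-1/2}$.

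For a fixed $h\in(0,\|\K\|_\infty)$, put $b:=\|\K\|_\infty-h\in(0,\infty]$ and define on $(0,b)$
\[
\omega(y):=w(y+h),\qquad \phi_+(y):=r(y)-l(y+h),\qquad \phi_-(y):=r(y+h)-l(y).
\]
The function $\omega$ is positive, bounded and nonincreasing, and $\int\omega=\int(\K-h)_+<\infty$. By a \emph{profile} we mean a finite nonincreasing function $f\ge\omega$ on $(0,b)$ with $|\{f>v\}|<\infty$ for all $v>0$. Both $\phi_+$ and $\phi_-$ are profiles, because $\omega\le\phi_\pm\le w$, and
\begin{equation}\label{sumdiff}
\phi_+(y)+\phi_-(y)=w(y)+w(y+h),\qquad \phi_+(y)-\phi_-(y)=2\bigl(c(y)-c(y+h)\bigr).
\end{equation}
For a profile $f$ and $v>0$, let
\[
\C[f](v):=\int_0^b\min\bigl\{(f(y)-v)_+,\,\omega(y)\bigr\}\,dy .
\]
The integrand equals $(f-v)_+-(f-\omega-v)_+$. By Fubini's theorem $\C[f]$ is absolutely continuous, and for almost every $v>0$
\begin{equation}\label{Cprime}
-\C[f]'(v)=\int_0^b\one_{\{f(y)>v\}}\,dy-\int_0^b\one_{\{f(y)>v+\omega(y)\}}\,dy .
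\end{equation}

\begin{lem}\label{lem:level}
For a unimodal kernel, $\Delta>0$ and $0<h<\|\K\|_\infty$,
\begin{align}
\|D_\Delta\K\|_1&=2\int_0^\infty\min\{w(y),\Delta\}\,dy=2\int_0^\Delta\K^*(v)\,dv<\infty,\label{L1}\\
\int(\mp D_\Delta\K-h)_+\,dt&=\int_0^b\omega(y)\,dy-\C[\phi_\pm](\Delta).\label{cov}
\end{align}
\end{lem}

\begin{proof}
For $h\ge0$, the number $(\K(t)-\K(t\pm\Delta)-h)_+$ is the measure of the set of $y>0$ with $\K(t)>y+h$ and $\K(t\pm\Delta)\le y$. Hence
\[
\int(\mp D_\Delta\K-h)_+\,dt=\int_0^\infty\bigl|(I_{y+h}\pm\Delta)\setminus I_y\bigr|\,dy .
\]
For $h=0$ the integrand is $\min\{w(y),\Delta\}$. For $h>0$ and $y<b$, the inclusion $I_{y+h}\subset I_y$ gives $|(I_{y+h}\pm\Delta)\cap I_y|=\min\{(\phi_\pm(y)-\Delta)_+,\omega(y)\}$.
\end{proof}

Formula \eqref{L1} is a form of Matheron's relation between the covariogram and chord lengths, see \cite[Section 1]{AB}. The next two lemmas invert $\C$. For profiles $f$ and $\wt f$ write
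\[
U:=\max\{f,\wt f\},\qquad J_y:=\bigl[\min\{f(y),\wt f(y)\},\,U(y)\bigr).
\]
By monotonicity, one of the sets $\{f>v\}$ and $\{\wt f>v\}$ contains the other. There is thus no cancellation in their difference:
\begin{equation}\label{nocancel}
\Bigl|\int_0^b\bigl(\one_{\{f>v\}}-\one_{\{\wt f>v\}}\bigr)\,dy\Bigr|=\int_0^b\one_{J_y}(v)\,dy,\qquad v>0 .
\end{equation}

\begin{lem}\label{lem:one}
Let $f,\wt f$ be profiles and $v_0\ge0$. If $\C[f]=\C[\wt f]$ on $(v_0,\infty)$, then $\max\{f,v_0\}=\max\{\wt f,v_0\}$ almost everywhere.
\end{lem}

\begin{proof}
By \eqref{Cprime}, \eqref{nocancel} and the triangle inequality, for almost every $v>v_0$,
\[
\int_0^b\one_{J_y}(v)\,dy\le\int_0^b\one_{J_y}(v+\omega(y))\,dy .
\]
Integrate over $v\in(a,a')$, where $v_0<a<a'$. Both integrals are at most $(a'-a)|\{U>a\}|<\infty$. Almost everywhere we have
\[
\one_{(a,a')}-\one_{(a+\omega,\,a'+\omega)}=\one_{(a,\,a+\omega)}-\one_{(a',\,a'+\omega)},
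\]
and therefore
\begin{align*}
\int_0^b\bigl|J_y\cap(a,a+\omega(y))\bigr|\,dy
&\le\int_0^b\bigl|J_y\cap(a',a'+\omega(y))\bigr|\,dy\\
&\le\|\omega\|_\infty\,|\{U>a'\}| .
\end{align*}
The last bound tends to zero as $a'\to\infty$. So for almost every $y$, the set $J_y\cap(a,a+\omega(y))$ is null for all rational $a>v_0$. Since $\omega(y)>0$, the set $J_y\cap(v_0,\infty)$ is null.
\end{proof}

\begin{lem}\label{lem:two}
Let $f\ge g$ and $\wt f\ge\wt g$ be profiles with $f+g=\wt f+\wt g$ and
\begin{equation}\label{four}
\C[f]+\C[g]=\C[\wt f]+\C[\wt g]\quad\text{on }(0,\infty).
\end{equation}
Then $f=\wt f$ almost everywhere under either of the following conditions:
\begin{enumerate}[label=(\alph*)]
\item $f\ge\wt f$ almost everywhere, or $f\le\wt f$ almost everywhere;
\item $g$ and $\wt g$ are bounded.
\end{enumerate}
\end{lem}

\begin{proof}
Put $s:=f+g$, so that $\max\{g,\wt g\}\le s/2\le\min\{f,\wt f\}$.

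(a) For $x\ge\omega$ we have
\[
\int_0^\infty e^{-v}\min\{(x-v)_+,\omega\}\,dv=\omega-(e^\omega-1)e^{-x}.
\]
Integrating \eqref{four} against $e^{-v}$ therefore gives
\[
\int_0^b(e^{\omega}-1)\Bigl[\bigl(e^{-f}+e^{f-s}\bigr)-\bigl(e^{-\wt f}+e^{\wt f-s}\bigr)\Bigr]dy=0 .
\]
The function $x\mapsto e^{-x}+e^{x-s}$ is strictly increasing on $[s/2,\infty)$. So the integrand has the sign of $f-\wt f$, and the claim follows.

(b) Suppose that $E:=\{f\ne\wt f\}$ has positive measure, and let $V$ be the essential supremum of $U$ on $E$. If $v_0$ is a common bound for $g$ and $\wt g$, then $\C[f]=\C[\wt f]$ on $(v_0,\infty)$. Lemma~\ref{lem:one} gives $V\le v_0<\infty$.

Assume first that $U\ge V$ on all of $(0,b)$. Then one of the two nonincreasing functions, say $f$, has a limit at least $V$ at $b$, and hence $f\ge V$ everywhere. As $\wt f\le V$ almost everywhere on $E$, part (a) applies and contradicts $|E|>0$.

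So there is a point $y_1$ with $U(y_1)<V$. Put
\[
v_1:=\max\{U(y_1),\,V-\omega(y_1)\}\in(0,V).
\]
Considering $y\le y_1$ and $y>y_1$ separately, we see that $U(y)\le v_1+\omega(y)$ for almost every $y\in E$. Now differentiate \eqref{four} at $v>v_1$ by means of \eqref{Cprime}. The four indicators that involve $v+\omega(y)$ vanish almost everywhere on $E$. Outside $E$ they cancel, since there $f=\wt f$ and $g=\wt g$. Thus for almost every $v>v_1$,
\[
\int_0^b\bigl(\one_{\{f>v\}}-\one_{\{\wt f>v\}}\bigr)dy=-\int_0^b\bigl(\one_{\{g>v\}}-\one_{\{\wt g>v\}}\bigr)dy .
\]
Let $J'_y$ be the interval between $g(y)$ and $\wt g(y)$. Take absolute values, apply \eqref{nocancel} on both sides, and integrate against $(v-v_1)_+$. We obtain
\begin{equation}\label{balance}
\int_0^b\int_{J_y}(v-v_1)_+\,dv\,dy=\int_0^b\int_{J'_y}(v-v_1)_+\,dv\,dy ,
\end{equation}
and the left side is at most $V^2|\{U>v_1\}|<\infty$.

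For $y\in E$, the intervals $J_y$ and $J'_y$ have the same positive length, and $J_y$ lies to the right of $J'_y$. The inner integral on the left of \eqref{balance} is therefore at least the one on the right. It is strictly larger when $y\in E$ and $U(y)>v_1$. These $y$ form a set of positive measure because $v_1<V$. This contradicts \eqref{balance}.
\end{proof}

For kernels with several modes we use another argument. It adapts the minimum phase principle, by which a suitable zero-free function on a half-plane is determined by its modulus on the boundary.

\begin{lem}\label{lem:phase}
Let $\int e^{\varepsilon|t|}(\K+\tK)\,dt<\infty$ for some $\varepsilon>0$, and let $D_\Delta\K$ and $D_\Delta\tK$ be equimeasurable for all $\Delta>0$. Then the maps $t\mapsto(\K(t),\K(t+\Delta))$ and $t\mapsto(\tK(t),\tK(t+\Delta))$ are equimeasurable for all $\Delta>0$.
\end{lem}

\begin{proof}
For $\im u\ge0$ put
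\[
e_u(t):=1-e^{\ii u\K(t)},\qquad F(\xi,u):=\int e^{\ii\xi t}e_u(t)\,dt,\qquad H(u):=F(0,u).
\]
We have $|e_u|\le\min\{2,|u|\K\}$, so $F(\cdot,u)$ is holomorphic for $|\im\xi|<\varepsilon$.

\emph{Step 1: the modulus of $F$.} For $y\ge0$, the integral $\int(D_\Delta\K-y)_+$ tends to $\int(\K-y)_+$ as $\Delta\to\infty$. Hence $\K$ and $\tK$ are equimeasurable, and $H=\wt H$. For real $u$ and $u'$, expanding the product gives
\begin{equation}\label{cross}
\begin{split}
\int e_u(t+\Delta)\overline{e_{u'}(t)}\,dt
={}&H(u)+\overline{H(u')}\\
&-\int\bigl(1-e^{\ii u\K(t+\Delta)-\ii u'\K(t)}\bigr)\,dt .
\end{split}
\end{equation}
Taking $u'=u$, we see that $e_u$ and $\wt e_u$ have the same autocorrelation. Thus
\begin{equation}\label{modF}
|F(\xi,u)|=|\wt F(\xi,u)|,\qquad \xi,u\in\R .
\end{equation}

\emph{Step 2: the phase difference does not depend on $u$.} Since $\K\ge0$,
\begin{equation}\label{ReH}
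\re H(x+\ii y)\ge\int(1-e^{-y\K})\,dt\ge\min\{y,1\}\int(1-e^{-\K})\,dt,\qquad y\ge0 .
\end{equation}
In particular, all zeros of $H$ are real. For $H(u)\ne0$, expand around $\xi=0$:
\[
G(\xi,u):=\frac{\wt F(\xi,u)}{F(\xi,u)}=\sum_{k\ge0}\gamma_k(u)\xi^k,\qquad\gamma_0=1 .
\]
We prove by induction that every $\gamma_k$ is constant. Let $k\ge1$ and let $\gamma_0,\ldots,\gamma_{k-1}$ be constant. Comparing the coefficients of $\xi^k$ in $\wt F=GF$ gives
\begin{equation}\label{gammak}
\gamma_k(u)H(u)=\int q(t)e_u(t)\,dt+\int\wt q(t)\wt e_u(t)\,dt,
\end{equation}
with polynomials $q$ and $\wt q$ that do not depend on $u$. So $\gamma_k$ is holomorphic for $\im u>0$, and it is continuous up to the real axis away from the zeros of $H$.

If $H(u_0)=0$, then $e^{\ii u_0\K}=e^{\ii u_0\tK}=1$ almost everywhere. Hence $e_{u_0+u}/u=e_u/u\to-\ii\K$ as $u\to0$ in the closed upper half-plane, with $\K$ as a dominating function, and likewise for $\tK$. It follows that $u_0$ is an isolated zero and that $\gamma_k$ has the limit $(\int q\K+\int\wt q\,\tK)/\int\K$ there. Thus $\gamma_k$ is continuous on the closed half-plane.

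For real $u$ with $H(u)\ne0$, \eqref{modF} gives $|G(\xi,u)|^2=1$ for small real $\xi$. The coefficient of $\xi^k$ in this identity is
\[
2\re\gamma_k(u)+\sum_{0<j<k}\gamma_j\overline{\gamma_{k-j}}=0 .
\]
So $\re\gamma_k$ is constant on $\R$, and $\gamma_k$ extends by reflection to an entire function. By \eqref{ReH} and \eqref{gammak}, the extension satisfies
\[
|\gamma_k(u)|\le\frac{C(1+|u|)}{\min\{1,|\im u|\}} .
\]
The function $|\gamma_k|^{1/2}$ is subharmonic and $|\im u|^{-1/2}$ is locally integrable. Averaging over discs of radius one gives $|\gamma_k(u)|\le C'(1+|u|)$, so $\gamma_k$ is affine. Finally, $|e_{\ii y}|/y\le\min\{1/y,\K\}$. Dominated convergence in \eqref{gammak}, together with \eqref{ReH}, shows that $\gamma_k(\ii y)/y\to0$ as $y\to\infty$. Hence $\gamma_k$ is constant.

\emph{Step 3: conclusion.} Let $u,u'\in\R$. If neither is a zero of $H$, then for small real $\xi$ the numbers $G(\xi,u)$ and $G(\xi,u')$ are equal and have modulus one. Therefore
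\[
\wt F(\xi,u)\overline{\wt F(\xi,u')}=F(\xi,u)\overline{F(\xi,u')} .
\]
By real analyticity this holds for all $\xi\in\R$. If $H(u)=0$ or $H(u')=0$, both sides vanish. By Fourier inversion, the left side of \eqref{cross} is the same for $\K$ and $\tK$, and then so is the integral on its right side. Uniqueness of the L\'evy--Khintchine representation on $\R^2$ finishes the proof.
\end{proof}

The last lemma starts from a covariance inequality used in \cite[Section 7.1]{BOP}. Unimodality makes the covariances summable even under long memory.

\begin{lem}\label{lem:var}
For a unimodal kernel, $\Delta>0$ and $u\in\R$,
\[
\mathsf E\bigl|\widehat\Phi_n(\Delta,u)-\Phi_{\Delta_n}(u)\bigr|^2\le 4u^2\Delta\,\mathsf{Var}(Z_0)/T .
\]
\end{lem}

\begin{proof}
Write $\Delta_n=k\delta$, $d:=D_{k\delta}\K$ and $\kappa:=\mathsf{Var}(L_1)$. Since $\psi(0)=0$ and $|\psi''|\le\kappa$, we have $|\psi(x+y)-\psi(x)-\psi(y)|\le\kappa|xy|$. The exponential function is $1$-Lipschitz on the left half-plane. Hence the covariance of two summands of $\widehat\Phi_n$ whose indices differ by $j$ has modulus at most $\kappa u^2\int|d(t+j\delta)d(t)|\,dt$. Summing over $j$ bounds the left side of the claim by
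\[
\frac{\kappa u^2}{n}\int_0^\delta\Bigl(\sum_{j\in\mathbb Z}|d(t+j\delta)|\Bigr)^2dt .
\]
For almost every $t$, the sequence $a_j:=\K(t+j\delta)$ is unimodal and square summable. As in \eqref{L1},
\[
\sum_j|a_{j+k}-a_j|=2\int_0^\infty\min\bigl\{\#\{j:a_j>y\},k\bigr\}\,dy .
\]
This is twice the sum of the $k$ largest terms, so it is at most $2(k\sum_ja_j^2)^{1/2}$. We arrive at the bound $4\kappa u^2k\|\K\|_2^2/n$. It remains to note that $\kappa\|\K\|_2^2=\mathsf{Var}(Z_0)$ and $k/n\le\Delta/T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uni}}

We saw in Section~\ref{sec:setup} that (T1)--(T3) preserve the increment laws. Assume that $|\Phi_\Delta|=|\wt\Phi_\Delta|$ for all $\Delta>0$. By \eqref{L1}, Lemma~\ref{lem:mellin} applies.

\emph{Step 1: lengths of the level sets and the even part of $\nu$.} This step uses only unimodality. Taking $z=1$ and $\Delta'=1$ in \eqref{MM}, we get $\|D_\Delta\tK\|_1=a\|D_\Delta\K\|_1$ for all $\Delta$, with a constant $a>0$. After applying (T1) to $\wt\theta$ we may assume that $a=1$. Then \eqref{L1} gives $\K^*=\tK^*$, and so $w=\wt w$ and $N=\wt N$.

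On a segment of $\ell$ around $z=2$, neither $N$ nor $m_+$ vanishes. There \eqref{sigN} gives $m_+=\wt m_+$, and then \eqref{mM} gives $M_+(\Delta,\cdot)=\wt M_+(\Delta,\cdot)$. The latter identity extends to the strip. Hence
\begin{equation}\label{absD}
|D_\Delta\K|\ \text{ and }\ |D_\Delta\tK|\ \text{ are equimeasurable for every }\Delta>0 .
\end{equation}
Since $M_+(1,\cdot)$ is nonzero on a dense subset of $\ell$, \eqref{mM} now gives $m_+=\wt m_+$ on all of $\ell$. Thus $\nu$ and $\wt\nu$ have the same even part. By \eqref{sigN}, $\sigma=\wt\sigma$.

\emph{Step 2: centres of the level sets.} Fix $0<h<\|\K\|_\infty=\|\tK\|_\infty$. The two kernels have the same $b$ and $\omega$. Consider the profiles
\[
f:=\max\{\phi_+,\phi_-\},\qquad g:=\min\{\phi_+,\phi_-\},
\]
and their counterparts $\wt f,\wt g$. By \eqref{sumdiff}, $f+g=\wt f+\wt g$. Adding the two identities in \eqref{cov} and using \eqref{absD}, we obtain \eqref{four}.

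If $\K$ is symmetric, then $f=g$, so $f\le\wt f$ and condition (a) of Lemma~\ref{lem:two} holds. The case of a symmetric $\tK$ is the same. Otherwise both kernels vanish on half-lines. If $\K$ vanishes on $(-\infty,t_0)$, then $g\le\phi_-\le r(h)-t_0$. If it vanishes on $(t_0,\infty)$, then $g\le\phi_+\le t_0-l(h)$. Likewise $\wt g$ is bounded, so condition (b) holds.

In all cases $f=\wt f$ almost everywhere. By \eqref{sumdiff} and right-continuity,
\[
|c(y)-c(y+h)|=|\wt c(y)-\wt c(y+h)|,\qquad 0<y<b .
\]
Since $h$ is arbitrary, $c(y)\mapsto\wt c(y)$ is a well-defined isometry between two subsets of $\R$. Hence $\wt c=\epsilon c+t_1$ for some $\epsilon\in\{-1,1\}$ and $t_1\in\R$. Together with $w=\wt w$, this gives $\wt I_y=\epsilon I_y+t_1$ for all $y$, which proves (i).

\emph{Step 3: the odd part of $\nu$.} For every unimodal kernel,
\begin{equation}\label{symm}
M_-(\Delta,\cdot)\equiv0\ \text{ for all }\Delta>0\quad\Longrightarrow\quad\K\text{ is symmetric.}
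\end{equation}
Indeed, $D_\Delta\K$ and $-D_\Delta\K$ are then equimeasurable, so \eqref{cov} gives $\C[\phi_+]=\C[\phi_-]$ for every $h$. By Lemma~\ref{lem:one} with $v_0=0$, we have $\phi_+=\phi_-$ almost everywhere. By \eqref{sumdiff} and right-continuity, $c$ is constant.

Now let the models be increment equivalent. After applying (T1) and (T2) to $\wt\theta$, Steps 1 and 2 give $\tK=\K$, $\wt\sigma=\sigma$ and $\wt m_+=m_+$. If $\K$ is symmetric, the models differ by (T3). If it is not, then by \eqref{symm} some $M_-(\Delta,\cdot)$ is nonzero on a dense subset of $\ell$. Then \eqref{mM} gives $m_-=\wt m_-$, and so $\nu=\wt\nu$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:pairs}}

Equal bivariate laws clearly give equal increment laws. Conversely, let the models be increment equivalent. Each of the functions $m_+=\wt m_+$ and $m_-=\wt m_-$ is nonzero on some segment of $\ell$. By \eqref{mM}, $M_\pm(\Delta,\cdot)=\wt M_\pm(\Delta,\cdot)$ on that segment, and hence on the strip. So $D_\Delta\K$ and $D_\Delta\tK$ are equimeasurable. By Lemma~\ref{lem:phase}, the characteristic exponent $\int\psi(u\K(t)+u'\K(t+\Delta))\,dt$ of $(Z_0,Z_\Delta)$ is the same for both kernels. \qed

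\subsection{Proof of Theorem~\ref{thm:causal}}

The function $x\mapsto\K(\log x)$ is regularly varying with index $-\lambda$. By Potter's bound \cite[Theorem 1.5.6]{BGT}, for all sufficiently large $\Delta$,
\begin{equation}\label{potter}
\K(t+\Delta)\le2e^{-\lambda t/2}\K(\Delta),\qquad t\ge0 .
\end{equation}
In particular, $\K(\Delta)\to0$, and both kernels satisfy the integrability condition of Lemma~\ref{lem:phase}.

\emph{Step 1: large lags.} Fix $p\in(1,2]$ and put
\begin{align*}
A(\Delta)&:=\int_0^\infty\Bigl[\K(t+\Delta)^p-\bigl(\K(t+\Delta)-\K(t)\bigr)_+^p\Bigr]dt,\\
B(\Delta)&:=\int_0^\infty\Bigl[\K(t)^p-\bigl(\K(t)-\K(t+\Delta)\bigr)_+^p\Bigr]dt .
\end{align*}
Since $\K$ vanishes on $(-\infty,0]$,
\[
M_+(\Delta,p)=2N(p)-A(\Delta)-B(\Delta),\qquad M_-(\Delta,p)=B(\Delta)-A(\Delta).
\]
For each $t>0$ we have $\K(t+\Delta)<\K(t)$ when $\Delta$ is large. The two integrands are nonnegative and at most $\K(t+\Delta)^p$ and $p\K(t)^{p-1}\K(t+\Delta)$, respectively. By \eqref{potter} and dominated convergence, as $\Delta\to\infty$,
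\begin{equation}\label{AB}
\frac{A(\Delta)}{\K(\Delta)^p}\to\frac1{\lambda p},\qquad
\frac{B(\Delta)}{\K(\Delta)}\to p\int_0^\infty\K(t)^{p-1}e^{-\lambda t}\,dt\in(0,\infty).
\end{equation}
Hence $A/B\to0$, and in the same way $\wt A/\wt B\to0$.

\emph{Step 2: the driving process.} By \eqref{sigN} and \eqref{mM}, the identity $N\wt M_+(\Delta,\cdot)=\wt NM_+(\Delta,\cdot)$ holds on $\ell$ near $z=2$, and hence on the strip. With $R:=\wt N(p)/N(p)\in(0,\infty)$ it reads
\[
\wt A+\wt B=R\,(A+B).
\]
By Step 1, $M_-(\Delta',p)>0$ for large $\Delta'$, and $\wt M_-(\Delta',p)/M_-(\Delta',p)\to R$ as $\Delta'\to\infty$. Since $\nu$ is asymmetric, we may use \eqref{MM} with the minus sign. Letting $\Delta'\to\infty$ there gives
\[
\wt B-\wt A=R\,(B-A).
\]
Thus $\wt A=RA$ and $\wt B=RB$. By \eqref{AB},
\[
R=\frac{\lambda}{\wt\lambda}\lim_{\Delta\to\infty}\Bigl(\frac{\tK(\Delta)}{\K(\Delta)}\Bigr)^p .
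\]
So $\tK(\Delta)/\K(\Delta)$ has a limit $a\in(0,\infty)$. This forces $\wt\lambda=\lambda$, and therefore $R=a^p$.

Rescale $\wt\theta$ by (T1) so that $a=1$. Then $M_\pm(\Delta,p)=\wt M_\pm(\Delta,p)$ for all $p\in(1,2]$, and hence on the strip. For large $\Delta$, neither $M_+(\Delta,\cdot)$ nor $M_-(\Delta,\cdot)$ is identically zero. So \eqref{mM} gives $\nu=\wt\nu$, and \eqref{sigN} gives $\sigma=\wt\sigma$.

\emph{Step 3: the kernel.} By Step 2, $D_\Delta\K$ and $D_\Delta\tK$ are equimeasurable for all $\Delta>0$. By Lemma~\ref{lem:phase}, the quantity
\[
\int\one_{\{\K(t)>0\}}\K(t+\Delta)\,dt=\int_\Delta^\infty\K(t)\,dt
\]
is the same for both kernels. Differentiating in $\Delta$ gives $\K=\tK$. \qed

\subsection{Proof of Corollary~\ref{cor:rev}}

The model $(\K(-\,\cdot),\sigma,\nu)$ generates the law of $(Z_{-t})$. By the symmetry of the increments, it is increment equivalent to $\theta$. Assertion (ii) now follows from Theorem~\ref{thm:pairs}.

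For (i), the L\'evy measure of each increment is symmetric, so $m_-M_-(\Delta,\cdot)=0$ on $\ell$. Since $m_-$ is nonzero on a segment, $M_-(\Delta,\cdot)\equiv0$ for every $\Delta$. By \eqref{symm}, $\K$ is symmetric. Then $\K(-\,\cdot)$ is a translate of $\K$, and $Z$ is time reversible. \qed

\subsection{Proof of Theorem~\ref{thm:band}}

Integrating the bound of Lemma~\ref{lem:var} gives $\mathsf E_\theta S_n(\theta)\le4\,\mathsf{Var}_\theta(Z_0)/T$. By Markov's inequality,
\[
c_n(\theta)\le\frac{4\,\mathsf{Var}_\theta(Z_0)}{\tau T}\le\frac CT ,
\]
where $C$ is uniform on the compact set $\Theta$. With either critical value, $\mathrm P_\theta\{\theta\in\widehat\Theta_n\}\ge1-\tau$, and on this event the band covers $\Lambda_\theta$.

Let $d_n(\theta,\theta')$ be the distance between $\Phi^\theta_{\Delta_n}(u)$ and $\Phi^{\theta'}_{\Delta_n}(u)$ in the weighted $L^2$-norm that defines $S_n$. By the triangle inequality, the width of the band is at most
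\[
\eta_n:=\sup\bigl\{\|\Lambda_\theta-\Lambda_{\theta'}\|_{\infty}:\ \theta,\theta'\in\Theta,\ d_n(\theta,\theta')\le2\sqrt{C/T}\bigr\}.
\]
Suppose that $\eta_n\not\to0$. By compactness there are, along a subsequence, models $\theta_n\to\theta$ and $\theta_n'\to\theta'$ with $d_n(\theta_n,\theta'_n)\to0$ and $\Lambda_\theta\ne\Lambda_{\theta'}$.

For each $\Delta>0$ we have $\Delta_n\to\Delta$, so $D_{\Delta_n}\K_n\to D_\Delta\K$ in $L^2$. Moreover,
\begin{align*}
|\psi_n(x)-\psi(x)|&\le\tfrac12x^2\bigl(|\sigma_n^2-\sigma^2|+\|\rho_n-\rho\|_1\bigr),\\
|\psi(x)-\psi(y)|&\le\mathsf{Var}(L_1)\,(|x|+|y|)\,|x-y| .
\end{align*}
By \eqref{Phi}, $\Phi^{\theta_n}_{\Delta_n}(u)\to\Phi^\theta_\Delta(u)$, and the limit is continuous in $(\Delta,u)$. The same holds for $\theta'_n$. Dominated convergence shows that $\theta$ and $\theta'$ are increment equivalent. By Theorem~\ref{thm:uni} they are related by (T1)--(T3), so $\Lambda_\theta=\Lambda_{\theta'}$. This contradiction proves that $\eta_n\to0$. \qed

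\end{document}
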